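# STEP FUNCTION MULTIPLIERS FOR CONVEX CONTROL PROBLEMS WITH RANDOMLY PERTURBED STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian process of size $\sigma$ and smoothness $H$ is added to one state constraint of a convex control problem with bounded linear dynamics. Under the Slater condition, the multiplier of this constraint is known to have bounded variation. It is shown to be, almost surely, a step function with finitely many jumps in two cases. In the first, $H<1$, the constraint is Lipschitz, and the primal problem has a solution. In the second, $H<2k-1$, the constraint is smooth and of order at least $k$, and the cost is strongly convex in the control. In both cases the constraint may also contain an arbitrary continuous additive function of time, and no independence or controllability condition is used. In the second case, the expected number of jumps under small perturbations of a problem satisfying the Slater condition is $O(\sigma^{-1/(2k-H)})$. The $k$-fold integrator shows that neither this order nor the threshold $2k-1$ can be improved.

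**1. Introduction.** This paper concerns the state constraint multiplier in the convex problem

$$
\text{(P)}\qquad
\begin{aligned}
&\inf\ c(x,u)=\int_0^1h(x(t),u(t),t)\,dt\\
&\text{subject to }\dot x=A(t)x+B(t)u,\quad x(0)=x_0,\\
&\qquad K_c(u(t),t)\le0,\quad K_s(x(t),t)\le0 .
\end{aligned}
$$

Hager and Mitter [1] proved that, under the Slater condition, the Lagrange dual of (P) has a solution whose state constraint multiplier $v$ is of bounded variation. Their theorem requires only continuity of $K_s$ in $t$. They asked whether their spaces can be reduced, and noted that $v$ may become discontinuous when $K_s$ is not smooth in $t$.

Theirs is a question about the worst case. Here we ask: *which multipliers occur for almost every state constraint?* Under the hypotheses summarized above, only step functions occur. The constraint is then active at finitely many instants, so there are no boundary arcs and no chattering.

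For smooth data the picture is different. An independence condition makes $v$ Lipschitz continuous [2], while a constraint of order three can be touched infinitely often [3]. Finiteness of the set of junction times is usually assumed, as in [4].

The closest results on random constraints treat particular scalar envelopes. Groeneboom [5] counted the vertices of the concave majorant of Brownian motion with parabolic drift. After scaling, this gives the order $\sigma^{-2/3}$ that appears below for $k=1$, $H=1/2$. Abramson and Evans [6] proved that Brownian motion meets its Lipschitz minorant in a discrete set, which is the prototype of Theorem 1. Sinai [7] found a fractal contact set for the convex hull of integrated Brownian motion, a case above our threshold. A second order envelope of that process arises in convex regression [8].

The results below allow general convex costs, further state and control constraints, any order, and any continuous unperturbed bound. They also locate the smoothness at which finiteness is lost. The use of Gaussian integration by parts to count knots goes back to Meyer and Woodroofe [9]. Here it is applied separately at each scale and location, and the finite mass of $dv$ controls the sum over locations. This is what produces the range $H<2k-1$.

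Section 2 treats general convex costs and $H<1$. Section 3 contains the principal result, for strongly convex costs, and §4 proves that it is sharp. The borderline $H=2k-1$ is not decided, and nothing is asserted for $H\ge1$ without strong convexity. Two technical lemmas are placed in the Appendix.

*Notation.* The symbols $\mathcal A$, $\mathcal{BV}$, $\mathcal C$, $\mathcal C^r$ and $\mathcal L^p$ denote the absolutely continuous, bounded variation, continuous, Hölder and Lebesgue classes on $[0,1]$. The supremum norm is $\|\cdot\|$, and the $\mathcal L^2$ norm is $\|\cdot\|_2$. We write $\langle f,g\rangle=\int f\cdot g\,dt$, $[v,f]=\int f\cdot dv$, and $\mu(f)=\int f\,d\mu$. Probability and expectation are $\mathbf P$ and $\mathbf E$, and $\gamma$ is the standard normal density. A step function has finitely many jumps. The constant $C$ may change from line to line.

**2. Multipliers under rough noise.** In (P), let $x\in\mathcal A$ and $u\in\mathcal L^\infty$, and let the first component of $K_s$ be

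$$g(x,t)+b(t),\qquad b\in\mathcal C .$$

All data except $b$ are fixed, and $\phi(b)$ denotes the optimal value. The dual function is

$$L(p,w,v)=\inf\{c(x,u)+\langle p,\dot x-Ax-Bu\rangle+\langle w,K_c(u)\rangle+[v,K_s(x)]\},\tag{1}$$

where the infimum is over $u\in\mathcal L^\infty$ and $x\in\mathcal A$ with $x(0)=x_0$. The dual problem (D) is to maximize $L$ over $p\in\mathcal{BV}$, $0\le w\in\mathcal L^1$, and nondecreasing $v$ that are left continuous on $[0,1)$ with $v(1)=0$. The following conditions are used.

**(C)** The functions $h$, $K_c$, $K_s$ are continuous, and convex for each fixed $t$. The matrices $A$, $B$ are bounded and measurable, and $g$ is locally Lipschitz in $(x,t)$.

**(SL)** Some continuous control $\bar u$ and its trajectory $\bar x$ make every component of $K_c$ and $K_s$ strictly negative on $[0,1]$.

Let $\Omega\subset\mathcal C$ be the open set of $b$ for which (SL) holds.

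PROPOSITION 1 ([1, Theorem 1]). *Assume (C). If $b\in\Omega$ and $\phi(b)$ is finite, then (D) has a solution, with value $\phi(b)$. Any solutions of (P) and (D) satisfy $[v,K_s(x)]=0$.*

If $(p,w,v)$ solves (D), the measure $\mu=dv_1$ is called a *multiplier* for $b$. A *contact time* of $x$ is a zero of $g(x(t),t)+b(t)$. Thus every multiplier is supported on the contact times of every optimal trajectory.

The constraint is now made random:

$$b=b_0+\sigma\xi,\qquad b_0\in\mathcal C,\quad\sigma>0.$$

Here $\xi$ is a centered Gaussian element of $\mathcal C$ with Cameron–Martin space $\mathcal H$, and the following holds for some $H>0$.

**(N)** For each $\theta\in C_c^\infty(\mathbb R)$ there is a constant $C_\theta$ with this property. If $0<\delta\le1$ and $\eta(t)=\theta((t-a)/\delta)$ vanishes for $t\le0$, then $\eta|_{[0,1]}\in\mathcal H$ and $\|\eta\|_{\mathcal H}\le C_\theta\delta^{-H}$.

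For noninteger $H$, let $\xi_H$ be the $\lfloor H\rfloor$-fold integral of fractional Brownian motion of index $H-\lfloor H\rfloor$. Its paths lie in $\mathcal C^r$ for every $r<H$. The spectral representation gives $\|\eta\|_{\mathcal H}^2\le C\int|\omega|^{2H+1}|\hat\eta(\omega)|^2d\omega$, so $\xi_H$ satisfies (N).

The Gaussian structure is used through the following standard decomposition [10]. For $0\ne\eta\in\mathcal H$,

$$b=b^\perp+\beta Z\eta,\qquad\beta=\sigma/\|\eta\|_{\mathcal H},\tag{2}$$

where $Z$ is standard normal and independent of $b^\perp$. In particular, a Borel set that meets every line parallel to $\eta$ in a countable set has probability zero.

THEOREM 1. *Assume (C), and (N) with $H<1$. For each $b_0\in\mathcal C$ and $\sigma>0$, the following holds almost surely on the event $b\in\Omega$. Every feasible trajectory has finitely many contact times, and if (P) has a solution, then $v_1$ is a step function in every solution of (D).*

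The existence of a primal solution cannot be omitted. For $h=x^2$, $\dot x=u$, $x_0=0$ and $g=-x$, the value on $\Omega$ is $\int(b^+)^2dt$, and the multiplier is $2b^+dt$.

The proof shows that near ties are improbable, in the manner of the isolation arguments of smoothed analysis [11].

*Proof.* Along a feasible trajectory, $g(x(t),t)$ is Lipschitz, and (SL) excludes contact at $t=0$. Hence, for some integer $M$ and some $\tau=2^{-l}$, all contact times lie in

$$S=\{t\in[\tau,1]:\ b(s)\le b(t)+M|s-t|\text{ for all }s\in[0,1]\}.$$

It suffices to prove that $S$ is almost surely finite for fixed $M$ and $\tau$.

Let $n_j$ be the largest number of points of $S$ whose mutual distances exceed $2^{-j}$. For large $j$, put $\delta=2^{-j-3}$ and divide $[\tau,1]$ into intervals $J_i=[i\delta,(i+1)\delta]$. Let $F_i$ be the event that $S$ meets $J_i$. From a set realizing $n_{j+1}$, delete each point whose successor is within $2^{-j}$. At most $n_j$ points remain, and each deleted point is at a distance in $(4\delta,8\delta]$ from its successor. Also, $S$ is covered by $n_j$ intervals of length $16\delta$. Therefore

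$$n_{j+1}\le n_j+\sum_{2\le i'-i\le9}1_{F_i\cap F_{i'}},\qquad\sum_i1_{F_i}\le Cn_j.\tag{3}$$

Fix a smooth $\theta$ supported in $[-1,2]$, with $0\le\theta\le1$ and $\theta=1$ on $[0,1]$. Apply (2) to $\eta(t)=\theta(t/\delta-i)$, and condition on $b^\perp$. On $F_i\cap F_{i'}$,

$$\Big|\max_{J_i}b-\max_{J_{i'}}b\Big|\le10M\delta .$$

The difference of these maxima is affine in $Z$ with slope $\beta$. So the values of $Z$ producing $F_i\cap F_{i'}$, if there are any, lie in $[z,z+\ell]$, where $z$ is their infimum and $\ell=20M\delta/\beta\le C\delta^{1-H}\le1$. Since $\eta$ attains its maximum throughout $J_i$, the event $F_i$ persists as $Z$ increases. Thus $F_i$ contains $\{Z>z\}$.

Let $R=2\sqrt j$. If $z\le R$, the bound $\gamma(s)\le(1+s^+)\mathbf P(Z>s)$ gives $\mathbf P(z\le Z\le z+\ell)\le\ell(R+2)\mathbf P(Z>z)$. If $z>R$, the left side is at most $e^{-2j}$. Consequently,

$$\mathbf P(F_i\cap F_{i'})\le C\sqrt j\,2^{-j(1-H)}\mathbf P(F_i)+e^{-2j}.$$

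Combining this with (3) yields

$$\mathbf En_{j+1}\le\big(1+C\sqrt j\,2^{-j(1-H)}\big)\mathbf En_j+C2^je^{-2j}.$$

Hence $\mathbf En_j$ is bounded. Since $n_j$ increases to the number of points of $S$, this set is almost surely finite. The assertion about $v_1$ follows from Proposition 1. $\square$

**3. Extension to smoother noise.** The preceding count used only feasibility. For smoother noise the argument rests on optimality, and two more conditions are imposed.

**(SC)** For some $\alpha>0$, the function $h(x,u,t)-\frac\alpha2|u|^2$ is convex in $(x,u)$ for every $t$.

**(O)** There are $C^2$ functions $g_0=g,g_1,\dots,g_{k-1}$ of $(x,t)$ such that
$$\partial_tg_j+\nabla_xg_j\cdot(Ax+Bu)=g_{j+1}$$
for $0\le j<k-1$, all $(x,u)$, and almost every $t$.

Condition (O) says that the constraint has order *at least* $k$. The coefficient of $u$ in the $k$th derivative is allowed to vanish. For $k=1$, it only requires $g\in C^2$.

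By Lemma A.1, conditions (C) and (SC) give a unique solution $(x_b,u_b)$ for each $b\in\Omega$. Let $T(b)$ be its set of contact times, and let $N(b)$ be their number.

THEOREM 2. *Assume (C), (SC), (O), and (N) with $H<2k-1$.*

(a) *For each $b_0\in\mathcal C$ and $\sigma>0$, the following holds almost surely on the event $b\in\Omega$. The set $T(b)$ is finite, all solutions of (D) have the same $v_1$, and $v_1$ is a step function that jumps exactly on $T(b)$.*

(b) *If $b_0\in\Omega$, there are constants $\rho,C>0$ such that*

$$\mathbf E\big[N(b);\ \|\sigma\xi\|<\rho\big]\le C\sigma^{-1/(2k-H)}\qquad(0<\sigma\le1).$$

Three lemmas precede the proof. The idea is that $k+1$ nearby support points force the multiplier to change rapidly under a local change of $b$. A bounded monotone function can change rapidly only on a small set.

LEMMA 1. *Assume (C) and (SC). Every multiplier for $b\in\Omega$ is a subgradient of $\phi$ at $b$. Each $b_1\in\Omega$ is the center of an open ball $U\subset\Omega$ for which there are $M,\tau>0$ with the following property. If $b,b'\in U$ have multipliers $\mu,\mu'$, then*

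$$\|u_b\|_2\le M,\qquad\mu([0,1])\le M,\qquad T(b)\subset[\tau,1],\tag{4}$$

$$\alpha\|u_{b'}-u_b\|_2^2\le(\mu'-\mu)(b'-b).\tag{5}$$

*Proof.* Let $\mathcal F$ be the convex set of pairs satisfying all constraints except the first state constraint. By (1) and Proposition 1,

$$c(x,u)+\mu(g(x)+b)\ge\phi(b)\qquad\text{on }\mathcal F,\tag{6}$$

with equality at $(x_b,u_b)$. By strong convexity, $\frac\alpha2\|u-u_b\|_2^2$ may be added on the right. Thus any pair feasible for $b'\in\mathcal C$ satisfies

$$c(x,u)\ge\phi(b)+\mu(b'-b)+\tfrac\alpha2\|u-u_b\|_2^2 .$$

This proves the subgradient property. Taking $u=u_{b'}$, exchanging $b$ and $b'$, and adding gives (5).

Choose $\rho>0$ with $g(\bar x)+b_1\le-2\rho$, and let $U$ have radius $\rho$. On $U$ we have $\phi\le c(\bar x,\bar u)$. The growth estimate (A.1) then bounds $\|u_b\|_2$ above and $\phi(b)$ below. Inserting $(\bar x,\bar u)$ in (6) gives $\rho\mu([0,1])\le c(\bar x,\bar u)-\phi(b)$. Finally, $|x_b(t)-x_0|\le C\sqrt t$, so $g(x_b)+b_1<-\rho$ on an interval $[0,\tau]$ independent of $b\in U$. $\square$

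By (4) and (5), $x_b$ depends continuously on $b$. Fix a ball $U$ as in the lemma, and define on all of $\mathcal C$

$$\Phi(b)=\sup\{\phi(b')+\mu'(b-b'):\ b'\in U,\ \mu'\text{ a multiplier for }b'\}.$$

This function is convex, nondecreasing and $M$-Lipschitz, and it equals $\phi$ on $U$. Its subgradients are nonnegative measures of mass at most $M$. At points of $U$ they include all multipliers.

Choose a countable family of smooth functions that vanish near $0$ and are dense in $\mathcal C_0=\{\eta\in\mathcal C:\eta(0)=0\}$. Let $\mathcal D$ be the Borel set on which $\Phi$ has a two-sided derivative along every member of the family. A convex function on a line has at most countably many corners, so (2) gives $\mathbf P(b\in\mathcal D)=1$ (compare [12]).

For $b\in\mathcal D$, all subgradients have the same restriction $\mu_b$ to $(0,1]$. The subdifferential has closed graph and weak-star compact range, so

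$$b\mapsto\mu_b(\eta)\ \text{ is continuous on }\mathcal D\text{ for each }\eta\in\mathcal C_0.\tag{7}$$

For $b\in U\cap\mathcal D$, it follows from (4) that $\mu_b$ is the only multiplier.

Now fix a smooth $\theta$ supported in $[-2,3]$, with $\theta(s)=s^k$ on $[-1,2]$. For dyadic $\delta$ and integers $2\le i\le1/\delta$, put $\eta_{\delta,i}(t)=\theta(t/\delta-i)$. Let $Q_{\delta,i}$ be the set of $b\in U\cap\mathcal D$ for which $\operatorname{supp}\mu_b$ contains points satisfying

$$(i-1)\delta<t_0<\dots<t_k<(i+2)\delta,\qquad t_k-t_0>\delta/2.\tag{8}$$

By (7), this set is relatively open in $\mathcal D$.

LEMMA 2. *Assume (C), (SC) and (O). There is $\kappa>0$, independent of $\delta$ and $i$, such that for $b\in Q_{\delta,i}$ and $\eta=\eta_{\delta,i}$,*

$$\liminf_{\lambda\downarrow0,\ b+\lambda\eta\in\mathcal D}\frac{\mu_{b+\lambda\eta}(\eta)-\mu_b(\eta)}{\lambda}\ge\kappa\,\delta^{1-2k}.$$

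*Proof.* Let $b'=b+\lambda\eta\in U\cap\mathcal D$, and put $d=g(x_{b'})-g(x_b)$. Then

$$d+\lambda\eta=\big(g(x_{b'})+b'\big)-\big(g(x_b)+b\big).$$

This function is nonpositive on $\operatorname{supp}\mu_b$ and nonnegative on $\operatorname{supp}\mu_{b'}$. By (7), the latter set contains points tending to each $t_j$ as $\lambda\to0$. For small $\lambda$, the intermediate value theorem therefore gives zeros $s_0,\dots,s_k$ of $d+\lambda\eta$ that again satisfy (8).

Let $\psi$ be the B-spline with knots $s_0,\dots,s_k$, normalized by $\int\psi=1$. It is supported in $[s_0,s_k]$ and satisfies $0\le\psi\le k/(s_k-s_0)\le2k/\delta$. Moreover, $\int\psi f^{(k)}/k!$ is the divided difference of $f$ at these knots [13]. Take $f=d+\lambda\eta$, whose $(k-1)$st derivative is Lipschitz by (O). Since $\eta^{(k)}=k!\,\delta^{-k}$ on $[s_0,s_k]$,

$$k!\,\lambda\delta^{-k}=-\int\psi\,d^{(k)}\le(2k/\delta)^{1/2}\|d^{(k)}\|_2.\tag{9}$$

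By (O), $d^{(k)}$ is the difference of the values of $\partial_tg_{k-1}+\nabla_xg_{k-1}\cdot(Ax+Bu)$ along the two solutions. Hence

$$|d^{(k)}|\le C(1+|u_b|)\,\|x_{b'}-x_b\|+C|u_{b'}-u_b|.$$

It follows from (4) and (5) that

$$\|d^{(k)}\|_2^2\le C\|u_{b'}-u_b\|_2^2\le C\lambda\big(\mu_{b'}(\eta)-\mu_b(\eta)\big).$$

Substitution in (9) completes the proof. $\square$

LEMMA 3. *Assume (C), (SC), (O) and (N). For $R\ge1$,*

$$\mathbf P(b\in Q_{\delta,i})\le2e^{-R^2/2}+CR\,\sigma^{-1}\delta^{2k-1-H}\,\mathbf E\,\mu_b(|\eta_{\delta,i}|),$$

*where $C$ is independent of $R$, $\delta$, $i$, $\sigma$ and $b_0$.*

*Proof.* Apply (2) with $\eta=\eta_{\delta,i}$, and condition on $b^\perp$. Let $m(z)$ be the right derivative of $\Phi$ in the direction $\eta$ at $b^\perp+\beta z\eta$. This function is bounded and nondecreasing.

For almost every $b^\perp$, the point $b=b^\perp+\beta z\eta$ lies in $\mathcal D$ for almost every $z$, and then $m(z)=\mu_b(\eta)$. By Lemma 2, $m'(z)\ge\beta\kappa\delta^{1-2k}$ at almost every $z$ for which $b\in Q_{\delta,i}$.

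Put $\chi(z)=\min\{1,(R+1-|z|)^+\}$. Since $m'\,dz\le dm$,

$$
\begin{aligned}
\beta\kappa\delta^{1-2k}\,\mathbf P\big(b\in Q_{\delta,i},\,|Z|\le R\mid b^\perp\big)
&\le\int\chi\gamma\,dm=-\int m\,(\chi\gamma)'\,dz\\
&\le(R+2)\int|m|\gamma\,dz .
\end{aligned}
$$

Now average over $b^\perp$, and use $\beta\ge\sigma\delta^H/C_\theta$ and $\mathbf P(|Z|>R)\le2e^{-R^2/2}$. $\square$

*Proof of Theorem 2.* The support of the multiplier is counted first. Let $\delta_0$ be the largest power of $2$ not exceeding $\min\{\tau/4,\sigma^{1/(2k-H)}\}$, and put $\delta_j=2^{-j}\delta_0$.

For $b\in U\cap\mathcal D$, take any points $s_0<\dots<s_n$ of $\operatorname{supp}\mu_b$, and form the blocks $[s_0,s_k],[s_k,s_{2k}],\dots$. At most $1/\delta_0$ blocks are longer than $\delta_0$. Every other block has length in $(\delta_j/2,\delta_j]$ for some $j\ge0$, and left endpoint in $[i\delta_j,(i+1)\delta_j)$ for some $2\le i\le1/\delta_j$. Then $b\in Q_{\delta_j,i}$, and each pair $(j,i)$ accounts for at most two blocks. Thus

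$$\#\operatorname{supp}\mu_b\le k\Big(1+\delta_0^{-1}+2\sum_{j,i}1_{Q_{\delta_j,i}}(b)\Big).$$

For fixed $j$, the supports of the functions $\eta_{\delta_j,i}$ have bounded overlap, so $\sum_i\mu_b(|\eta_{\delta_j,i}|)\le CM$ on $\mathcal D$. Apply Lemma 3 with $R=2\sqrt{j+1}$. Since $\delta_0^{2k-H}\le\sigma$,

$$\sum_i\mathbf P(b\in Q_{\delta_j,i})\le\frac C{\delta_0}\Big(2^je^{-2j}+\sqrt{j+1}\;2^{-j(2k-1-H)}\Big).$$

The right side is summable because $H<2k-1$. Therefore

$$\mathbf E\big[\#\operatorname{supp}\mu_b;\ b\in U\big]\le C/\delta_0.\tag{10}$$

It remains to exclude contact outside the support. Let $J=(a,a')\cap[0,1]$, where $0<a<1$ and $a'>a$ are rational. Choose a smooth $\eta\ge0$ that is positive exactly on $J$, and consider the Borel set

$$W_J=\{b\in U\cap\mathcal D:\ \mu_b(J)=0,\ T(b)\cap J\ne\emptyset\}.$$

If $b\in W_J$ and $\lambda>0$, then $(x_b,u_b)$ is feasible for $b-\lambda\eta$. It is also optimal, since $\phi(b-\lambda\eta)\ge\phi(b)-\lambda\mu_b(\eta)=\phi(b)$. Hence $T(b-\lambda\eta)$ does not meet $J$. It follows that $W_J$ meets each line parallel to $\eta$ at most once, and so has probability zero.

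Thus $T(b)=\operatorname{supp}\mu_b$ almost surely on $\{b\in U\}$. Countably many balls $U$ cover $\Omega$, so (10) proves (a). Centering $U$ at $b_0$ proves (b). $\square$

These conclusions can be stated without reference to a particular noise. A subset of a Banach space is *shy* [14] if it lies in a Borel set whose translates are all null for one compactly supported probability measure.

COROLLARY. *Under (C), the conclusion of Theorem 1 holds for all $b\in\Omega\cap\mathcal C^r$ outside a shy subset of $\mathcal C^r$, provided $0\le r<1$. Under (C), (SC) and (O), the same is true of Theorem 2(a), provided $0\le r<2k-1$.*

*Proof.* The exceptional sets in the proofs are Borel and do not depend on $b_0$. Take $r<r'<H$, with $H$ noninteger and below the relevant threshold. The law of $\xi_H$, conditioned on a large ball of $\mathcal C^{r'}$, has compact support in $\mathcal C^r$ and vanishes on every translate of these sets. $\square$

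Suppose every state constraint satisfies the hypotheses of Theorem 2, each with its own independent noise. Conditioning on all noises but one shows that the whole vector $v$ is almost surely a step function when (SL) holds.

This also describes $p$. Let $G(t)$ be the gradient of $K_s$ along the optimal trajectory. By [1, Lemma 2], $q=G^Tv-p$ is absolutely continuous on $(0,1)$ if $K_s\in C^2$, (SL) holds, and the minimum in (1) is attained. That lemma applies here, since replacing the additive terms by nearby smooth functions preserves (SL) and changes the Lagrangian only by a constant. Hence $p$ is absolutely continuous apart from finitely many jumps.

**4. Sharpness.** Consider the $k$-fold integrator:

$$
\text{(M)}\qquad\inf\ \tfrac12\int_0^1u^2dt\quad\text{subject to } y^{(k)}=u,\quad y(0)=\dots=y^{(k-1)}(0)=0,\quad b-y\le0 .
$$

Conditions (C), (SC) and (O) hold, and $\Omega=\{b:b(0)<0\}$.

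THEOREM 3. *For (M), every $b\in\Omega$ has a unique multiplier $\mu_b=dv$, and the following statements hold.*

(a) *For every $r>2k-1$, there is a nonempty open subset of $\mathcal C^r$, contained in $\Omega$, on which $\mu_b$ has infinite support.*

(b) *There is a smooth $b_0\in\Omega$ with this property. If $\xi=\xi_H$ with noninteger $H<2k-1$, and $\rho>0$, then for some $\kappa>0$ and all small $\sigma$,*
$$\mathbf E\big[N(b);\ \|\sigma\xi\|<\rho\big]\ge\kappa\,\sigma^{-1/(2k-H)}.$$

(c) *For a residual set of $b\in\Omega$, the function $v$ is continuous and $\dot v=0$ almost everywhere. It is nonconstant whenever $\max b>0$.*

Open sets are not shy, so (a) shows that the Corollary fails above $2k-1$. It also shows that, for noninteger $H>2k-1$ and suitable $b_0$, infinitely many contacts occur under the noise $\sigma\xi_H$ with probability tending to one as $\sigma\to0$. Part (c) shows that Baire category gives the opposite answer to measure. For the corresponding property of convex hulls of graphs, see [15].

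*Proof.* For a measure $\mu\ge0$, the unique minimizer of $\frac12\int u^2-\mu(y)$ is the trajectory $y^\mu$ with control

$$u^\mu(t)=\int_{[t,1]}\frac{(s-t)^{k-1}}{(k-1)!}\,d\mu(s).$$

This control determines $\mu$ on $(0,1]$. By (6), any multiplier for $b$ satisfies $y^\mu=y_b$. Together with Lemma 1, this shows that $\mu_b$ is unique and weak-star continuous in $b$. Conversely, if $b\in\Omega$ and $y^\mu\ge b$ with equality on $\operatorname{supp}\mu$, then $y^\mu$ is optimal and $\mu=\mu_b$. Writing $\Lambda=(-1)^kd^{2k}/dt^{2k}$, we have $\Lambda y^\mu=\mu$ on $(0,1)$.

Fix $\nu\in(2k-1,2k]$. Let $f\ge0$ be supported in $(1/8,7/8)$, equal to $|t-\frac12|^{\nu-2k}$ on $[1/4,3/4]$, and smooth away from $1/2$. Put $y_0=y^{f\,dt}$ and $b_0=y_0-e$, where $e\ge0$ is smooth, $e(0)>0$, and $e=0$ on $[1/8,1]$. Then $y_0$ is optimal for $b_0\in\Omega\cap\mathcal C^\nu$. If $\nu=2k$, then $b_0$ is smooth.

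Let $t_0=1/2$; when $\nu=2k$, any $t_0\in[3/8,5/8]$ is allowed. For a polynomial $\pi$ of degree less than $2k$ and dyadic $\delta\le1/8$, define on $[-1,1]$

$$z_\delta(s)=\delta^{-\nu}(y_b-y_0-\pi)(t_0+\delta s),\qquad\zeta_\delta(s)=\delta^{-\nu}(b-b_0-\pi)(t_0+\delta s).$$

Then $z_\delta\ge\zeta_\delta$, and $\Lambda z_\delta+|s|^{\nu-2k}$ is a rescaling of $\mu_b$, carried by $\{z_\delta=\zeta_\delta\}$. Also,

$$\int_{-1}^1|z_{\delta/2}|=2^{\nu+1}\int_{-1/2}^{1/2}|z_\delta|.$$

Let $\varepsilon,\varepsilon'$ be the constants of Lemma A.2. Applying that lemma inductively shows that $\mu_b((t_0,t_0+\delta_1))>0$ for dyadic $\delta_1\le1/8$, provided

$$\int_{-1}^1|z_{1/8}|\le\varepsilon,\qquad\|\zeta_\delta\|\le\varepsilon'\ \text{ for all dyadic }\delta\in[\delta_1,1/8].\tag{11}$$

(a) Take $\nu=\min\{r,2k\}$, and let $\pi$ be the Taylor polynomial of $b-b_0$ of degree $2k-1$ at $t_0=1/2$. Then $\|\pi\|$ and all $\|\zeta_\delta\|$ are at most $C\|b-b_0\|_{\mathcal C^r}$. Since $y_b$ is continuous in $b$, condition (11) holds for every $\delta_1$ on a ball about $b_0$ in $\mathcal C^r$. On this ball the support of $\mu_b$ accumulates at $1/2$.

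(b) Take $\nu=2k$, and let $\pi$ be the Taylor polynomial of $\sigma\xi_H$ of degree $\lfloor H\rfloor$ at $t_0$. Fractional Brownian motion is self-similar with stationary increments, so $\mathbf E\|\zeta_\delta\|\le C\sigma\delta^{H-2k}$ uniformly in $t_0$.

Let $\delta_1$ be the smallest power of $2$ with $\delta_1^{2k-H}\ge K\sigma$. If the constant $K$ is large, Markov's inequality and a geometric sum give the second condition in (11) with probability at least $3/4$. As $\sigma\to0$, the first condition and the bound $\|\sigma\xi\|<\rho$ hold with probability tending to one, uniformly in $t_0$.

Thus, with probability at least $1/2$, we have $\|\sigma\xi\|<\rho$ and a contact time in $(t_0,t_0+\delta_1)$. Summing over $1/(4\delta_1)$ disjoint intervals of this form proves (b).

(c) Let $V_n$ be the set of $b\in\Omega$ for which $T(b)$ has Lebesgue measure less than $1/n$. It is open by continuity of $y_b$, and dense by Theorem 1. Let $V_n'$ be the set on which $\mu_b$ has no atom of mass at least $1/n$. It is open by continuity of $\mu_b$.

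To see that $V_n'$ is dense, take $b\in\Omega$ and $0<\epsilon<-b(0)$, and put $d=y_b-b$. Smoothing $\mu_b$ gives a nonatomic $\mu\ge0$, supported in $\{d<\epsilon\}$, with $\|y^\mu-y_b\|<\epsilon$. Then $b'=y^\mu-(d-\epsilon)^+$ lies in $\Omega$, is within $2\epsilon$ of $b$, and has multiplier $\mu$.

On $\bigcap_n(V_n\cap V_n')$, the multiplier is nonatomic and singular. Finally, $\mu_b=0$ implies $y_b=0$, and hence $b\le0$. $\square$

**Appendix. Existence and a decay estimate.**

LEMMA A.1. *If (C) and (SC) hold and $b\in\Omega$, then (P) has a unique solution with control in $\mathcal L^\infty$.*

*Proof.* Convexity and continuity give

$$h(x,u,t)\ge\tfrac\alpha2|u|^2-C(1+|x|+|u|).\tag{A.1}$$

Trajectories satisfy $\|x\|\le C(1+\|u\|_2)$, so $\phi(b)$ is finite. Strong convexity gives uniqueness and makes every minimizing sequence of controls Cauchy in $\mathcal L^2$. The limit $(x,u)$ satisfies the constraints after modification on a null set, and $c(x,u)\le\phi(b)$ by Fatou's lemma.

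To bound $u$, we use the truncation in [1, §3]. Let $(p,w,v)$ solve (D), and let $u_R$ equal $u$ where $|u|\le R$ and $\bar u$ elsewhere. Inserting $(x,u_R)$ in (1) gives $\phi(b)\le c(x,u_R)+\langle p,B(u-u_R)\rangle$. Therefore

$$0\le\int_{\{|u|>R\}}\big\{h(x,\bar u,t)-h(x,u,t)+p\cdot B(u-\bar u)\big\}\,dt .$$

By (A.1), the integrand is negative when $R$ is large. Hence $|u|\le R$ almost everywhere. $\square$

The last lemma is a decay estimate of the kind used in elliptic regularity theory.

LEMMA A.2. *Let $2k-1<\nu\le2k$ and $f(s)=|s|^{\nu-2k}$. There are $\varepsilon,\varepsilon'>0$ with the following property. Suppose $z\ge\zeta$ are continuous on $[-1,1]$, and $\Lambda z=\mu-f$ on $(-1,1)$, where $\mu\ge0$ is carried by $\{z=\zeta\}$. If $\int_{-1}^1|z|\le\varepsilon$ and $\|\zeta\|\le\varepsilon'$, then*

$$\mu((0,1))>0,\qquad\int_{-1/2}^{1/2}|z|\le2^{-\nu-1}\varepsilon .$$

*Proof.* Note that $f\ge1$ and that $f$ is integrable. Test the equation with a fixed nonnegative function $\chi_0\in C_c^\infty(0,1)$ of integral one. This gives $\mu(\chi_0)\ge1-C\varepsilon$, which is positive for small $\varepsilon$.

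Testing with a cutoff equal to one on $I=[-7/8,7/8]$ gives $\mu(I)\le C$ for $\varepsilon\le1$. Thus $z^{(2k)}$ has bounded mass on $I$. Since $\int|z|\le1$, all derivatives of $z$ through order $2k-1$ are bounded on $I$ by a fixed constant. The Arzelà–Ascoli theorem then gives

$$\|z\|_{C^{2k-2}(I)}\le\omega(\varepsilon),$$

where $\omega$ is independent of $z$ and $\omega(\varepsilon)\to0$ as $\varepsilon\to0$.

Let $\chi\ge0$ be smooth, supported in the interior of $I$, and equal to one on $[-1/2,1/2]$. Testing with $\chi z$, which is justified by mollification, yields

$$\int\chi\zeta\,d\mu-\int\chi fz=\int\chi\,(z^{(k)})^2+\sum_{j<k}\binom kj\int\chi^{(k-j)}z^{(j)}z^{(k)}.\tag{A.2}$$

For $j\le k-2$, the integral in the sum equals $\pm\int z\,(\chi^{(k-j)}z^{(k)})^{(j)}$. For $j=k-1$, it equals

$$-\tfrac12\int\chi''(z^{(k-1)})^2=\pm\tfrac12\int z\,(\chi''z^{(k-1)})^{(k-1)}.$$

Only derivatives through order $2k-2$ occur, so each of these integrals is at most $C\varepsilon\omega(\varepsilon)$ in absolute value. Hence (A.2) gives $\int\chi fz\le C\varepsilon'+C\varepsilon\omega(\varepsilon)$. Since $z\ge-\varepsilon'$, we have $|z|\le z+2\varepsilon'$, and therefore

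$$\int_{-1/2}^{1/2}|z|\le\int\chi f\,(z+2\varepsilon')\le C\varepsilon'+C\varepsilon\omega(\varepsilon).$$

Choosing first $\varepsilon$ and then $\varepsilon'$ sufficiently small completes the proof. $\square$

**REFERENCES**

[1] W. W. HAGER AND S. K. MITTER, *Lagrange duality theory for convex control problems*, SIAM J. Control Optim., 14 (1976), pp. 843–856.

[2] W. W. HAGER, *Lipschitz continuity for constrained processes*, SIAM J. Control Optim., 17 (1979), pp. 321–338.

[3] H. ROBBINS, *Junction phenomena for optimal control with state-variable inequality constraints of third order*, J. Optim. Theory Appl., 31 (1980), pp. 85–99.

[4] J. F. BONNANS AND A. HERMANT, *Well-posedness of the shooting algorithm for state constrained optimal control problems with a single constraint and control*, SIAM J. Control Optim., 46 (2007), pp. 1398–1430.

[5] P. GROENEBOOM, *Vertices of the least concave majorant of Brownian motion with parabolic drift*, Electron. J. Probab., 16 (2011), pp. 2234–2258.

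[6] J. ABRAMSON AND S. N. EVANS, *Lipschitz minorants of Brownian motion and Lévy processes*, Probab. Theory Related Fields, 158 (2014), pp. 809–857.

[7] YA. G. SINAI, *Statistics of shocks in solutions of inviscid Burgers equation*, Comm. Math. Phys., 148 (1992), pp. 601–621.

[8] P. GROENEBOOM, G. JONGBLOED AND J. A. WELLNER, *A canonical process for estimation of convex functions: the "invelope" of integrated Brownian motion $+\,t^4$*, Ann. Statist., 29 (2001), pp. 1620–1652.

[9] M. MEYER AND M. WOODROOFE, *On the degrees of freedom in shape-restricted regression*, Ann. Statist., 28 (2000), pp. 1083–1104.

[10] V. I. BOGACHEV, *Gaussian Measures*, American Mathematical Society, Providence, 1998.

[11] R. BEIER AND B. VÖCKING, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput., 35 (2006), pp. 855–881.

[12] R. R. PHELPS, *Gaussian null sets and differentiability of Lipschitz map on Banach spaces*, Pacific J. Math., 77 (1978), pp. 523–531.

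[13] C. DE BOOR, *A Practical Guide to Splines*, Springer, New York, 1978.

[14] B. R. HUNT, T. SAUER AND J. A. YORKE, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc., 27 (1992), pp. 217–238.

[15] A. M. BRUCKNER AND J. HAUSSERMANN, *Strong porosity features of typical continuous functions*, Acta Math. Hungar., 45 (1985), pp. 7–13.
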